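# A direct proof of strong convergence of the viscosity gradient-projection algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Xu's strong convergence theorem for the viscosity gradient-projection algorithm. The setting is a convex function with $L$-Lipschitz gradient that attains its minimum on a closed convex subset of a Hilbert space. Two pointwise inequalities reduce the theorem to one linear recursion, with no boundedness step, no extraction of subsequences and no case distinction. The argument needs only that the stepsizes $\gamma_n\in(0,2/L)$ and the viscosity parameters $\theta_n\in[0,1]$ satisfy $\sum\theta_n=\infty$ and $\theta_n/(\gamma_n(2-\gamma_nL))\to0$. The first inequality also gives Xu's weak convergence theorem and sublinear rate for the relaxed algorithm, under his hypotheses.

**AMS subject classifications:** Primary 90C25; secondary 47H09, 47J25.

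**Keywords and phrases:** Gradient-projection, viscosity approximation, Halpern iteration, penalty inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and consider the problem

$$\min\{f(x):x\in C\}.\tag{1}$$

Throughout, the solution set $S$ of (1) is nonempty, and $f:H\to\mathbb R$ is convex, differentiable and $L$-smooth for some $L>0$:

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad x,y\in H.\tag{2}$$

The gradient-projection algorithm [10] iterates the maps $P_C(I-\gamma_n\nabla f)$, where $P_C$ is the metric projection onto $C$. The usual requirement on the stepsizes $\gamma_n>0$ is

$$0<\liminf_{n\to\infty}\gamma_n\le\limsup_{n\to\infty}\gamma_n<\frac2L.\tag{3}$$

Xu [16, 17] studied two variants, both started at a point $x_0\in C$. The relaxed algorithm is

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C(x_n-\gamma_n\nabla f(x_n)),\qquad \alpha_n\in(0,1].\tag{4}$$

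The viscosity algorithm, modelled on the methods of Halpern [8] and Moudafi [12], is

$$x_{n+1}=\theta_nh(x_n)+(1-\theta_n)P_C(x_n-\gamma_n\nabla f(x_n)),\qquad\theta_n\in[0,1],\tag{5}$$

where $h:C\to C$ is a contraction with constant $\rho\in[0,1)$. Since $S$ is closed and convex, Banach's theorem gives a unique fixed point $x^*$ of $P_Sh$. By the characterization of projections, $x^*$ is also the unique solution of the variational inequality

$$x^*\in S,\qquad\langle h(x^*)-x^*,z-x^*\rangle\le0\quad\text{for all }z\in S.\tag{6}$$

Our main subject is the following result.

**Theorem 1.1** ([17, Theorem 3.2]). *Suppose that (3) holds, $\gamma_{n+1}-\gamma_n\to0$, $\theta_n\to0$ and $\sum\theta_n=\infty$. Then the sequence (5) converges in norm to $x^*$.*

The proof in [17] writes the gradient-projection maps as averaged mappings. It then uses Suzuki's lemma [15], the demiclosedness principle and a lemma on recursive inequalities. Xu asks there whether the condition $\gamma_{n+1}-\gamma_n\to0$ can be dropped.

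That it can be dropped is already deducible from the general theorems of Aoyama and Kimura [1], for constant $h$, and of Aoyama and Kohsaka [2]. The shortest proofs known to us rest on Maingé's lemma [11] or its reformulations [9, 14]. After a one-step estimate, they show that the iterates are bounded and select indices at which the residual is small. They then pass to a weakly convergent subsequence to control the sign of $\langle h(x^*)-x^*,x_n-x^*\rangle$.

The closest argument we know is that of Colao and Foglia [6, Theorem 3.4]. They treat $C=H$ and constant $h$, with $\gamma_n\to0$, $\theta_n/\gamma_n\to0$ and $\sum\theta_n=\infty$. They combine the distance to $x^*$, the inner product above and a multiple of an optimality gap into one quantity. This quantity is analysed along subsequences, in two cases, using Maingé's lemma.

The aim of this note is to remove everything in this scheme that follows the one-step estimate. We bound the inner product at *every* point of $C$ by a small error plus a fixed multiple of the objective gap (Lemma 2.2). In (5) that multiple carries the small factor $\theta_n$, so it is eventually cancelled by the gain of the gradient-projection step (Lemma 2.1). What remains is a linear recursion that can be iterated directly. This proves Theorem 1.1 under weaker hypotheses (Theorem 3.2). Lemma 2.1 also yields the other two theorems of [17], which concern (4) (Theorems 3.1 and 3.3).

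## 2. Preliminaries

We write

$$g=f-\min_Cf.$$

Thus $g$ is continuous and convex, $g\ge0$ on $C$, and $S=\{y\in C:g(y)=0\}$. We use three textbook facts.

- For $y\in C$, we have $y=P_Cx$ if and only if $\langle x-y,z-y\rangle\le0$ for all $z\in C$.
- If $p\in S$, then $\langle\nabla f(p),y-p\rangle\ge0$ for all $y\in C$.
- Bounded closed convex subsets of $H$ are weakly compact. In particular, a decreasing sequence of nonempty such sets has a common point.

Integrating (2) along a segment gives $f(u)-f(x)\le\langle\nabla f(x),u-x\rangle+\frac L2\|u-x\|^2$, and convexity gives $f(x)-f(w)\le\langle\nabla f(x),x-w\rangle$. Their sum is

$$f(u)-f(w)\le\langle\nabla f(x),u-w\rangle+\frac L2\|u-x\|^2,\qquad x,u,w\in H.\tag{7}$$

If $y=P_C(x-\gamma\nabla f(x))$ and $z\in C$, the first fact gives

$$2\gamma\langle\nabla f(x),y-z\rangle\le2\langle x-y,y-z\rangle=\|x-z\|^2-\|y-z\|^2-\|x-y\|^2.\tag{8}$$

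**Lemma 2.1.** *Let $x\in H$, $p\in S$, $0<\gamma<2/L$ and $y=P_C(x-\gamma\nabla f(x))$. Then*

$$\|y-p\|^2+\gamma(2-\gamma L)\,g(y)+\Big(1-\frac{\gamma L}2\Big)^2\|x-y\|^2\le\|x-p\|^2.$$

*Proof.* Put $d=x-y$ and $A=\langle\nabla f(x),y-p\rangle$. Taking $u=y$ and $w=p$ in (7) gives

$$A\ge g(y)-\frac L2\|d\|^2.\tag{9}$$

Next take $u=y+d/2$ and $w=p+d/2$. Add (7) for the triple $(x,u,w)$ to (7) for the triple $(p,w,u)$. The values of $f$ cancel, $u-w=y-p$, and $\|u-x\|=\|w-p\|=\|d\|/2$. Hence

$$A\ge\langle\nabla f(p),y-p\rangle-\frac L4\|d\|^2\ge-\frac L4\|d\|^2.\tag{10}$$

Average (9) and (10) with weights $t=1-\gamma L/2$ and $1-t=\gamma L/2$, and multiply by $2\gamma$:

$$2\gamma A\ge2\gamma t\,g(y)-(1-t^2)\|d\|^2.$$

Now use (8) with $z=p$. ∎

**Lemma 2.2.** *Let $p\in S$ and $v\in H$ satisfy $\langle v,z-p\rangle\le0$ for all $z\in S$. For all $\mu,\varepsilon>0$ there is $K>0$ such that*

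$$2\langle v,y-p\rangle\le\mu\|y-p\|^2+Kg(y)+\varepsilon\qquad\text{for all }y\in C.$$

*Proof.* For $k=1,2,\dots$, the sets

$$D_k=\{y\in C:\ \mu\|y-p\|^2+kg(y)+\varepsilon\le2\langle v,y-p\rangle\}$$

are closed, convex and decreasing, and they lie in the ball $\|y-p\|\le2\|v\|/\mu$. A common point $y$ would satisfy $g(y)=0$ and $\langle v,y-p\rangle>0$, contrary to the hypothesis. So some $D_K$ is empty. ∎

**Remark 2.1.** Both lemmas have classical roots. Inequalities (8) and (9) make up the usual proximal gradient estimate [5, Theorem 10.16], and (10) is a three-point form of the Baillon–Haddad inequality [4]. An unconstrained counterpart of Lemma 2.1, with the same factor $\gamma(2-\gamma L)$, is used in [6]. Lemma 2.2 expresses the absence of a duality gap for the constraint $g\le0$; see [7] for the role of this property in finite-dimensional bilevel optimization. Attouch and Czarnecki [3] also absorb a linear term into a penalty, under an integrability condition on a Fenchel conjugate. The simplification offered here lies in how the two lemmas are combined in the proof of Theorem 3.2.

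## 3. Main results

For both algorithms we write

$$y_n=P_C(x_n-\gamma_n\nabla f(x_n)),\qquad c_n=\gamma_n(2-\gamma_nL).$$

We have $c_n\le1/L$, and $c_n>0$ exactly when $0<\gamma_n<2/L$. Condition (3) implies $\liminf c_n>0$. The three theorems below are numbered as their counterparts in [17], and the proof of Theorem 3.2 is independent of the other two.

**Theorem 3.1.** *If (3) holds and $\liminf\alpha_n>0$, then the sequence (4) converges weakly to a point of $S$.*

*Proof.* Let $p\in S$. For all large $n$, Lemma 2.1 and convexity of $\|\cdot\|^2$ give

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\alpha_nc_n\,g(y_n)-\alpha_n\Big(1-\frac{\gamma_nL}2\Big)^2\|x_n-y_n\|^2.\tag{11}$$

Hence $\|x_n-p\|$ converges, $g(y_n)\to0$ and $x_n-y_n\to0$. Every weak cluster point of $(x_n)$ therefore lies in each of the weakly closed sets $\{y\in C:g(y)\le\delta\}$, $\delta>0$, and so in $S$.

We finish with Opial's argument [13]. If $p$ and $q$ are weak cluster points, then

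$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$

converges. Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. A bounded sequence with only one weak cluster point converges weakly. ∎

We come to the main result.

**Theorem 3.2.** *Suppose that $0<\gamma_n<2/L$ for all large $n$, and that*

$$\sum_{n=0}^\infty\theta_n=\infty,\qquad\frac{\theta_n}{\gamma_n(2-\gamma_nL)}\to0.\tag{12}$$

*Then the sequence (5) converges in norm to the solution $x^*$ of (6).*

*Proof.* Put $v=h(x^*)-x^*$, $a_n=\|x_n-x^*\|^2$ and $\mu=(1-\rho^2)/2$. Fix $\varepsilon>0$. By (6), Lemma 2.2 applies with $p=x^*$ and provides a constant $K$. Since $c_n\le1/L$, (12) implies $\theta_n\to0$. So there is $N$ such that, for $n\ge N$, we have $c_n>0$, $\theta_n<1$, and the number $s_n=\theta_n/(1-\theta_n)$ satisfies

$$Ks_n\le c_n,\qquad s_n\|v\|^2\le\varepsilon.\tag{13}$$

For $n\ge N$, write (5) as

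$$x_{n+1}-x^*=\theta_n\big(h(x_n)-h(x^*)\big)+(1-\theta_n)\big(y_n-x^*+s_nv\big).$$

Then

$$\begin{aligned}
a_{n+1}&\le\theta_n\rho^2a_n+(1-\theta_n)\|y_n-x^*\|^2+2\theta_n\langle v,y_n-x^*\rangle+\theta_ns_n\|v\|^2\\
&\le\theta_n\rho^2a_n+(1-\theta_n)\big(a_n-c_ng(y_n)\big)+\theta_n\big(\mu a_n+Kg(y_n)+\varepsilon\big)+\theta_ns_n\|v\|^2\\
&\le(1-\mu\theta_n)a_n+2\varepsilon\theta_n.
\end{aligned}$$

The first line uses convexity of $\|\cdot\|^2$. The second uses Lemma 2.2 and the bound $\|y_n-x^*\|^2\le a_n-c_ng(y_n)\le a_n$ from Lemma 2.1. The third uses (13).

Subtract $2\varepsilon/\mu$ from both sides and iterate:

$$a_n-\frac{2\varepsilon}\mu\le\Big(a_N-\frac{2\varepsilon}\mu\Big)\prod_{k=N}^{n-1}(1-\mu\theta_k),\qquad n>N.$$

The product tends to $0$ because $\sum\theta_k=\infty$. Hence $\limsup a_n\le2\varepsilon/\mu$, and $\varepsilon$ was arbitrary. ∎

**Corollary 3.1.** *If (3) holds, $\theta_n\to0$ and $\sum\theta_n=\infty$, then the sequence (5) converges in norm to $x^*$. In particular, Theorem 1.1 holds, even without the condition $\gamma_{n+1}-\gamma_n\to0$. If $h\equiv u\in C$, the limit is $P_Su$.*

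*Proof.* Since $\liminf c_n>0$, the hypotheses of Theorem 3.2 are satisfied. ∎

**Remark 3.1.** Theorem 3.2 allows the stepsizes to approach $0$ or $2/L$, and it contains [6, Theorem 3.4]. The ratio in (12) cannot merely be assumed bounded, even if $\theta_n\to0$. Take $H=C=\mathbb R$, $f(x)=x^2/2$, $L=1$, $h\equiv1$, $x_0=1$ and $\gamma_n=\theta_n=1/(n+2)$. Then $\theta_n/c_n\le1$. However, $x_{n+1}=\theta_n+(1-\theta_n)^2x_n$, so $x_n\ge1/2$ for all $n$ by induction, whereas $S=\{0\}$.

We end with the rate of convergence of the relaxed algorithm.

**Theorem 3.3.** *Suppose that $\alpha_n\ge\underline\alpha>0$ and $0<\underline\gamma\le\gamma_n\le\overline\gamma<2/L$ for all $n$. Then, for every $p\in S$ and $n\ge1$, the sequence (4) satisfies*

$$f(x_n)-f(p)\le\frac1n\left(\frac{f(x_0)-f(p)}{\underline\alpha}+\tau\|x_0-p\|^2\right),\qquad\tau=\frac1{\underline\alpha\,\underline\gamma\,(2-\overline\gamma L)}.$$

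*Proof.* All the iterates lie in $C$. Use (7) with $(x,u,w)=(x_k,y_k,x_k)$ and (8) with $z=x_k$ to get

$$g(y_k)-g(x_k)\le\Big(\frac L2-\frac1{\gamma_k}\Big)\|y_k-x_k\|^2\le0.$$

By convexity,

$$g(x_{k+1})\le(1-\alpha_k)g(x_k)+\alpha_kg(y_k)\le g(x_k).$$

Put $c=\underline\gamma(2-\overline\gamma L)$, so that $c\le c_k$. Inequality (11) now holds at every index. Together with the last display it gives, for $k<n$,

$$\begin{aligned}
\underline\alpha\,g(x_n)\le\alpha_kg(x_k)&\le g(x_k)-g(x_{k+1})+\alpha_kg(y_k)\\
&\le g(x_k)-g(x_{k+1})+\frac{\|x_k-p\|^2-\|x_{k+1}-p\|^2}{c}.
\end{aligned}$$

Summing over $k=0,\dots,n-1$ yields $n\underline\alpha\,g(x_n)\le g(x_0)+\|x_0-p\|^2/c$. ∎
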